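# How large is the set where (L₀, L₁)-smoothness fails in deep learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper showed that the loss of a deep feedforward network is not $(L_0,L_1)$-smooth for any constants. We ask how much of parameter space violates the inequality. For the usual smooth activations the violating set has density zero, and the inequality holds on cones containing all but an arbitrarily small fraction of directions. After a Gaussian perturbation of any parameter vector, it holds with high probability on a whole ball, with $L_1$ only polylogarithmic in the size of the weights. The dependence on the widths and the sample size is optimal up to logarithms. For deep sine networks with $L2$ loss, the violating set has density one.

## 1. Introduction

Convergence proofs for gradient methods need some control of curvature, and the loss of a deep network has unbounded Hessian. The $(L_0,L_1)$-smoothness condition of Zhang-He-Sra-Jadbabaie [18] asks instead that
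$$\|\mathbf HL(\rho)\|\le L_0+L_1\|\nabla L(\rho)\| \tag{1}$$
at every parameter vector $\rho\in\mathbb R^d$.

The evidence about this condition points in two directions. Measurements on networks support it [18]. However, Cooper [2] proved that it fails for every feedforward network with at least two hidden layers, under $L2$ or cross-entropy loss, provided the activation has a simple zero. The proof exhibits a line along which the gradient is $O(t)$ and the Hessian is at least of order $t^2$.

Cooper observes that the violating set has positive measure, and asks whether there are regions where (1) does hold. This suggests a quantitative question: **what fraction of parameter space violates (1)?** To our knowledge it has not been studied.

Write $\mathcal F(L_0,L_1)$ for the violating set and $\xi$ for a standard Gaussian vector in $\mathbb R^d$. For a network with hidden widths $w_1,\dots,w_\ell$ and $n$ samples, put
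$$P=n\,w_1\cdots w_\ell .$$
The assumptions below, stated in Section 2.1, cover tanh, sigmoid, softplus, SiLU and GELU networks with either loss and arbitrary data.

Our **first contribution** is that failure is rare, and that large unbounded regions are free of it.

**Theorem** *[Theorems 11 and 12] Under Assumption 2, for all fixed $L_0,L_1>0$,*
$$\Pr\big(R\xi\in\mathcal F(L_0,L_1)\big)=O\Big(\frac{\log R}{L_1R}\Big)\qquad(R\to\infty).$$
*Moreover, for every $\eta>0$ there is a closed cone, containing at least a $1-\eta$ fraction of all directions, on which (1) holds for every $L_1>0$ with a suitable $L_0$.*

Theorem 13 shows that tanh networks attain the rate $(\log R)/R$, and that the factor $1/L_1$ cannot be improved.

Our **second contribution** is an explicit bound around an arbitrary point.

**Theorem** *[Theorems 8 and 10] Under Assumption 1, fix any $\rho_0\in\mathbb R^d$, any $r,L_0>0$ and any $\eta\in(0,1)$. With probability at least $1-\eta$, inequality (1) holds throughout the ball of radius $1/L_1$ about $\rho_0+r\xi$, where*
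$$L_1=\widetilde O\Big(\frac{P}{r\eta}\Big).$$
*The activation, depth and output dimension are fixed here. The quantities $\|\rho_0\|$ and $1/L_0$, the input dimension and the magnitude of the data enter only through logarithms. For this class of activations the factor $P/r$ is optimal up to logarithms.*

At distance $t$ along Cooper's line, with $L_0$ fixed, (1) forces $L_1$ to be at least of order $t$. After adding noise of any fixed size, a power of $\log t$ suffices.

Our **third contribution** is that the hypotheses of [2] also allow the opposite answer.

**Theorem** *[Theorem 14] For $\sigma=\sin$, depth $\ell\ge2$, $L2$ loss, any widths, any data and any $L_0,L_1$, we have $\Pr(R\xi\in\mathcal F(L_0,L_1))\to1$.*

Section 2 discusses earlier work and Section 3 outlines the arguments. Appendices A and B contain notation and tools, and Appendices C, D and E contain the proofs of the theorems.

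## 2. Related work

**Definition 1 (see [18])** *The failure set of a twice differentiable function $L:\mathbb R^d\to\mathbb R$ is*
$$\mathcal F(L_0,L_1)=\{\rho:\|\mathbf HL(\rho)\|>L_0+L_1\|\nabla L(\rho)\|\}.$$
*The function is $(L_0,L_1)$-smooth when this set is empty.*

**Remark 2** *We use Frobenius norms for matrices and tensors. Our upper bounds therefore hold for the operator norm too. So do our lower bounds, since each uses a single directional second derivative.*

*The uniform density on the ball of radius $R$ is at most a constant, depending on $d$, times the density of $R\xi$. Hence our statements of density zero and density one also hold for Lebesgue measure.*

Patel-Zhang-Tian [11] found the first network losses with nonempty failure set for all constants, and Cooper [2] treated general deep networks. Alimisis-Islamov-Lucchi [1] give two-layer examples that persist under weight decay or balancedness. Flynn-Kagawa-Yousefian-Park-Luo-Kim [4] give a tanh example whose Hessian is bounded by no function of the gradient norm. These results concern the existence of violating points.

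Positive results have generally changed the inequality. The Hessian is compared with the loss in [1], and the metric is changed in [4]. Wang [16] and Mu-Klabjan [9] bound the curvature of general networks by a polynomial in the parameter norm. We keep (1) and discard a set of small probability, which makes the dependence on the parameter norm polylogarithmic. Theorem 12 supplies regions of the kind requested in [2], in analogy with the work of Liu-Zhu-Belkin [8] on the PL\* condition.

The closest results in method concern polynomials. Kane [5] proved that, at a Gaussian point, a polynomial is unlikely to be much smaller than its derivative. Kelley-Meka [6, Lemma 1.6] extended this to consecutive derivatives of all orders, with ratio $O(D^3/\eta)$ in degree $D$. That already gives a pointwise form of (1), with high probability, for polynomial activations and $L2$ loss. We borrow Kane's rotation argument and Kelley-Meka's use of random test vectors and iteration. To reach the optimal factor $P$ we need a nearly linear dependence on $D$, which we prove in Lemma 5.

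Parusiński proved a bound on the logarithmic derivative of a subanalytic function away from a hypersurface (see [3, Theorem 4]). Losses involving tanh or softmax are in general not globally subanalytic. Our Theorem 11 is closer in spirit to Nevanlinna's lemma on the logarithmic derivative. Lezeau-Lotz [7] use Pfaffian geometry to bound a different probability, that a random input lies near a decision boundary.

Rational approximation with geometrically spaced nodes goes back to Newman [10]. Telgarsky used such approximations to replace networks by rational functions [15], and used composition to multiply oscillations [14]. We use both ideas. The perturbation model is the smoothed analysis of Spielman-Teng [13].

### 2.1. Assumptions

The explicit bound uses a condition on the activation $\sigma:\mathbb R\to\mathbb R$.

**Assumption 1** *For some $a\in(0,\frac12]$ and integer $p\ge1$, the function $\sigma$ extends holomorphically to a neighborhood of*
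$$\Omega=\{z\in\mathbb C:|\operatorname{Im}z|\le a(1+|\operatorname{Re}z|)\},$$
*and $|\sigma(z)|=O((1+|z|)^p)$ on $\Omega$.*

Tanh, the sigmoid, $e^{-z^2}$ and $e^{-z^2/2}$ are holomorphic and bounded on $\Omega$ with $a=\frac12$. The class contains the polynomials and is closed under products and primitives, so it contains softplus, SiLU and GELU.

The asymptotic results use a condition on the loss.

**Assumption 2** *The function $L$ is $C^2$ and definable in an o-minimal expansion of the real exponential field, and $\|\nabla L\|$ grows at most polynomially.*

The real exponential field is o-minimal by Wilkie [17], and remains so after adjoining the error function by Speissegger [12]. Thus Assumption 2 covers all the activations named above. It also allows skip connections, convolutions, softmax attention, and normalization layers with a positive stabilizing constant.

## 3. Roadmap

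The ratio of Hessian to gradient is a logarithmic derivative. On an interval where a function $g$ is monotone and $|g|\le M$,
$$\int\frac{|g'|}{\delta+|g|}\le2\log(1+M/\delta).$$
The ratio can therefore be large on average only if $g$ oscillates many times. We take $g$ to be a random component of $\nabla L$ along a random ellipse. O-minimality bounds the number of oscillations at all scales at once, which gives density zero.

That bound is not explicit. For an explicit one, we approximate $L$ and its first two derivatives by a rational function of degree $\widetilde O(P)$. The size of the weights affects only the precision required, and the degree is polylogarithmic in the precision. We then show that a polynomial map of degree $D$ changes little, relative to its size, on a ball of radius about $r\eta/D$ around a Gaussian point.

For the matching lower bound, we build a network in which the samples and each layer multiply the number of oscillations. With the sine activation, oscillations increase without bound as the weights grow, and we analyze the Hessian by equidistribution.

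## 4. Conclusion

Tanh and sine networks both satisfy the hypotheses of [2]. Under $L2$ loss, with at least two hidden layers, their failure sets have density zero and density one respectively. For the usual activations, (1) holds on most of parameter space, and at most points near any given one.

These results do not by themselves prove convergence. An optimizer may concentrate on a set of small measure, and injected noise may increase the loss. Also, $P/r$ is a worst-case factor, which we show is attained by the activation $e^{-z^2}$. Particular activations or data may admit smaller constants.

## 5. Broader Impacts

This work is theoretical, but it bears on how assumptions are tested. Theorem 11 uses nothing specific to neural networks. Observing (1) at randomly sampled parameters is therefore weak evidence that it holds everywhere a convergence proof requires.

## References

[1] F. Alimisis, R. Islamov, and A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.

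[2] Y. Cooper. A theoretical study of the $(L_0,L_1)$-smoothness condition in deep learning. *OPT2024*.

[3] C. Fefferman and G. Luli. $C^m$ semialgebraic sections over the plane. arXiv:2101.06334.

[4] T. Flynn, A. Kagawa, F. Yousefian, Y. Park, X. Luo, and K. Kim. A Riemannian perspective on generalized smoothness. arXiv:2612.32384.

[5] D. Kane. The correct exponent for the Gotsman-Linial conjecture. *CCC*, 2013.

[6] Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.

[7] P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.

[8] C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59, 2022.

[9] S. Mu and D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479.

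[10] D. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[11] V. Patel, S. Zhang, and B. Tian. Global convergence and stability of stochastic gradient descent. *NeurIPS*, 2022.

[12] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.

[13] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.

[14] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[15] M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.

[16] Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.

[17] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[18] J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

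[19] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A. Background and notation

### A.1. Networks and losses

The parameter $\rho$ lists the weights $M^i$ and biases $b^i$ for $1\le i\le\ell+1$. For samples $(x_s,y_s)\in\mathbb R^{d_{\rm in}}\times\mathbb R^{d_{\rm out}}$, put
$$z^1_s=M^1x_s+b^1,\qquad z^{i+1}_s=M^{i+1}\sigma(z^i_s)+b^{i+1},\qquad f_s=z_s^{\ell+1}.$$

**Definition 3** *The $L2$ loss is $\sum_s\|f_s-y_s\|^2$. When the $y_s$ are probability vectors, the cross-entropy loss is $\sum_s\big(\log\sum_je^{[f_s]_j}-\langle y_s,f_s\rangle\big)$.*

A *regular rational function of degree at most $D$* is a quotient of real polynomials of degree at most $D$ whose denominator has no real zero. The letters $c,C$ denote positive constants that may change between occurrences.

### A.2. O-minimality

Derivatives and suprema of definable functions are definable. We also use the following facts from [19, Chapters 3 and 4].

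- **Uniform finiteness.** The finite members of a definable family of sets have bounded cardinality.
- **Monotonicity.** A definable function of one variable has a limit in $[-\infty,\infty]$ at infinity.
- **Cell decomposition.** A definable null subset of the sphere $S^{d-1}$ has closure of dimension at most $d-2$. A definable real function on a subset of $S^{d-1}$ is continuous after removing a closed definable set of dimension at most $d-2$.

### A.3. Gaussian ellipses

For independent standard Gaussian vectors $X,Y\in\mathbb R^d$, set
$$\rho(t)=\rho_0+r(X\cos t+Y\sin t). \tag{2}$$
For each fixed $t$, rotation invariance shows that $(\rho(t),\rho'(t))$ has the law of $(\rho_0+rX,\,rY)$.

**Lemma 4** *Let $A\in\mathbb R^{m\times d}$ and $v\in\mathbb R^m$. Let $Y\in\mathbb R^d$ and $Z\in\mathbb R^m$ be independent standard Gaussians. With probability at least $1/16$,*
$$|Z^TAY|\ge\|A\|/4\quad\text{and}\quad|\langle Z,v\rangle|\le4\|v\|.$$

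**Proof** We have $\mathbb E\|A^TZ\|^2=\|A\|^2$ and $\mathbb E\|A^TZ\|^4\le3\|A\|^4$. By Paley-Zygmund, $\|A^TZ\|\ge\|A\|/2$ with probability at least $3/16$. By Chebyshev, the second inequality of the lemma fails with probability at most $1/16$. Given $Z$, we have $|Z^TAY|\ge\|A^TZ\|/2$ with probability at least $1/2$. ■

## Appendix B. Polynomials and rational approximation

We first control polynomial maps on a ball around a Gaussian point. We write $\nabla^kV$ for the tensor of all derivatives of $V$ of order $k$.

**Lemma 5** *Let $V:\mathbb R^d\to\mathbb R^m$ be polynomial of degree at most $D$, with $D\ge1$, and let $0<\eta<1$. For a sufficiently large absolute constant $C$, put*
$$\Lambda=\frac{CD\log^2(2D/\eta)}{r\eta}.$$
*With probability at least $1-\eta$, we have $\|\nabla V\|\le\Lambda\|V\|$ throughout the ball of radius $1/\Lambda$ about $\rho=\rho_0+r\xi$.*

**Proof** By rescaling, assume $r=1$.

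**Claim 1** *For $\lambda\ge32$, $\ \Pr(\|\nabla V(\rho)\|>\lambda\|V(\rho)\|)\le CD(\log\lambda)/\lambda$.*

**Proof of Claim 1** A nonzero trigonometric polynomial of degree at most $D$ has the form $T(t)=e^{-iDt}q(e^{it})$ with $\deg q\le2D$. If $\zeta_j$ are the roots of $q$, then
$$|T'/T|\le D+\sum_jW_j,\qquad W_j=|e^{it}-\zeta_j|^{-1}.$$
Let $t$ be uniform on the circle. A disc of radius $\varepsilon$ contains at most an $\varepsilon$ fraction of the circle, so $\Pr(W_j>\mu)\le1/\mu$. For $\mu\ge2$ this gives $\mathbb E\min(W_j,\mu)\le1+\log\mu$. Discarding the event $\max_jW_j>\mu$ and applying Markov's inequality,
$$\Pr\nolimits_t(|T'|>\mu|T|)\le\frac{2D}{\mu}+\frac{D+2D(1+\log\mu)}{\mu}. \tag{3}$$
This holds trivially for $T=0$.

Apply (3) to $T(t)=\langle Z,V(\rho(t))\rangle$, with $\rho(t)$ as in (2) and $Z$ an independent standard Gaussian. After averaging over $X,Y,Z$, the left side becomes
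$$\Pr\big(|Z^T\nabla V(\rho)Y|>\mu|\langle Z,V(\rho)\rangle|\big),$$
with $\rho,Y,Z$ independent. By Lemma 4 this is at least $\frac1{16}\Pr(\|\nabla V(\rho)\|>16\mu\|V(\rho)\|)$. Take $\mu=\lambda/16$. △

Apply the claim to $\nabla^{k-1}V$ with threshold $k\lambda$, for $1\le k\le D$. The total failure probability is at most
$$CD(1+\log D)\frac{\log(D\lambda)}{\lambda}.$$
This is at most $\eta$ for $\lambda=\Lambda/4$, if the constant in $\Lambda$ is large enough. Outside that event,
$$\|\nabla^kV(\rho)\|\le k!\,\lambda^k\|V(\rho)\|\quad\text{for all }k.$$
For $\|v\|\le1/(4\lambda)$, Taylor's formula now gives
$$\|V(\rho+v)\|\ge\Big(1-\sum_{k\ge1}4^{-k}\Big)\|V(\rho)\|=\tfrac23\|V(\rho)\|,$$
$$\|\nabla V(\rho+v)\|\le\lambda\sum_{k\ge0}(k+1)4^{-k}\|V(\rho)\|=\tfrac{16}9\lambda\|V(\rho)\|.$$
Since $\frac83\lambda\le\Lambda$, the lemma follows. ■

Next we approximate the activation.

**Lemma 6** *Let $\sigma$ satisfy Assumption 1 and let $0<\varepsilon<\frac12$. There is a regular rational function $\tilde\sigma$ of degree at most $C\log^2(1/\varepsilon)$, with $C$ depending only on $\sigma$, such that*
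$$|\sigma^{(j)}(x)-\tilde\sigma^{(j)}(x)|\le\varepsilon(1+|x|)^{2p}\qquad(x\in\mathbb R,\ j=0,1,2).$$

**Proof** Since $\pm i\notin\Omega$, the function $g(z)=\sigma(z)/(1+z^2)^p$ is holomorphic near $\Omega$ and is $O(1/(1+|z|))$ on $\Omega$. For real $x$, Cauchy's formula gives
$$g(x)=\frac1{2\pi i}\int_{\partial\Omega}\frac{g(\zeta)}{\zeta-x}\,d\zeta.$$
On the contour, $|\zeta-x|\ge|\operatorname{Im}\zeta|\ge c(1+|\zeta|)$. Fix an integer $m\ge1$ and let $\Gamma=\partial\Omega\cap\{|\zeta|\le2^m\}$. The rest of the contour contributes $O(2^{-m})$ to each of $g,g',g''$, uniformly in $x$.

Define
$$\beta(z)=\prod_{j=0}^m\frac{z-i2^j}{z+i2^j},\qquad\varphi=\beta^m+\beta^{-m}.$$
Then $\varphi$ has degree $2m(m+1)$ and denominator $\prod_j(z^2+4^j)^m$. On the real line $\varphi=2\cos(m\alpha)$, where $\alpha'(x)=\sum_j2^{j+1}/(x^2+4^j)$. Both $\alpha'$ and $\alpha''$ are bounded independently of $m$, so $\varphi,\varphi',\varphi''$ are $O(m^2)$ there.

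Let $\zeta\in\Gamma$ lie in the upper half-plane. Every factor of $\beta(\zeta)$ has modulus at most one. Choosing $j$ with $2^j$ comparable to $1+|\zeta|$, we get
$$1-\Big|\frac{\zeta-i2^j}{\zeta+i2^j}\Big|^2=\frac{4\cdot2^j\operatorname{Im}\zeta}{|\zeta+i2^j|^2}\ge c.$$
Thus $|\beta(\zeta)|\le q$ for some $q<1$ independent of $m$. In the lower half-plane the same holds for $1/\beta$. Hence $|\varphi|\ge q^{-m}-1$ on $\Gamma$.

Following Hermite's interpolation formula, put
$$g_m(x)=\frac1{2\pi i}\int_\Gamma\frac{g(\zeta)}{\zeta-x}\Big(1-\frac{\varphi(x)}{\varphi(\zeta)}\Big)\,d\zeta.$$
The singularity at $x=\zeta$ cancels. So $g_m$ is rational, with the same denominator as $\varphi$ and no larger degree. By the estimates above, $g-g_m$ and its first two derivatives are $O(2^{-m}+m^2q^m)$ on $\mathbb R$. Take $m=\lceil C\log(1/\varepsilon)\rceil$ and $\tilde\sigma(x)=(1+x^2)^p\operatorname{Re}g_m(x)$. ■

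Finally we approximate the loss.

**Lemma 7** *Let $\sigma$ satisfy Assumption 1 and let $L$ be either loss. There is $C=C(\sigma,\ell,d_{\rm out})$ with the following property. Suppose $B\ge3$ bounds $n$, $d_{\rm in}$, the widths and the absolute values of the data entries, and let $0<\varepsilon\le B^{-C}$. Then some regular rational function $\tilde L$ of degree at most $CP\log^C(1/\varepsilon)$ satisfies*
$$\|\nabla L-\nabla\tilde L\|+\|\mathbf HL-\mathbf H\tilde L\|\le B^C\varepsilon\qquad\text{on }\{\|\rho\|\le B\}.$$

**Proof** The identity $\log(e^u+e^v)=u+\operatorname{softplus}(v-u)$ computes the log-sum-exp in cross-entropy with $d_{\rm out}-1$ applications of softplus. Define $\tilde L$ by replacing every $\sigma$ and every such softplus by its approximant from Lemma 6. Let $k\le C\log^2(1/\varepsilon)$ bound the degrees of the approximants.

**Degree.** Fix a sample. Suppose the preactivations of layer $i$ have a common denominator without real zeros, and that all numerators and this denominator have degree at most $D_i$. Initially $D_1=1$. Each activated output is then regular of degree at most $kD_i$. Taking a common denominator for the $w_i$ outputs and applying the next affine layer gives
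$$D_{i+1}\le kw_iD_i+1.$$
Squaring doubles the degree, and each softplus step multiplies it by at most $k+1$. Summing over samples multiplies it by at most $n$. The final degree is at most $CPk^{\ell+d_{\rm out}}$.

**Error.** The computation has a bounded number of stages. Each consists of sums of at most $B^C$ terms, products of two terms, or activations. We show by induction over the stages, increasing $C$ each time, that every intermediate quantity and its partial derivatives up to order two are at most $B^C$, and are approximated to within $B^C\varepsilon$.

Sums and products preserve this property. For an activation with exact input $u$ and approximate input $\tilde u$, and for $j\le2$,
$$|\sigma^{(j)}(u)-\tilde\sigma^{(j)}(\tilde u)|\le|u-\tilde u|\max_{[u,\tilde u]}|\sigma^{(j+1)}|+\varepsilon(1+|\tilde u|)^{2p}.$$
The derivatives of $\sigma$ grow polynomially, by Cauchy's estimates, so the right side is at most $B^C\varepsilon$. The same applies to softplus, and the chain rule completes the induction. Since $d\le B^C$, the entrywise bounds give the stated bound. ■

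## Appendix C. $(L_0,L_1)$-smoothness after a perturbation

**Theorem 8** *Let $\sigma$ satisfy Assumption 1 and let $L$ be either loss. There is $C=C(\sigma,\ell,d_{\rm out})$ such that the following holds for all $\rho_0\in\mathbb R^d$, $r,L_0>0$ and $\eta\in(0,1)$. Let $B\ge3$ bound*
$$n,\quad d_{\rm in},\quad w_1,\dots,w_\ell,\quad\|\rho_0\|,\quad r,\quad1/r,\quad1/L_0,\quad1/\eta$$
*and the absolute values of the data entries. Put*
$$L_1=\frac{C\,P\,(\log B)^C}{r\eta}.$$
*With probability at least $1-\eta$, the ball of radius $1/L_1$ about $\rho_0+r\xi$ is disjoint from $\mathcal F(L_0,L_1)$.*

**Proof** Put $\rho=\rho_0+r\xi$. With probability at least $1-\eta/3$ we have $\|\xi\|^2\le3d/\eta$. In that case every point within distance $r$ of $\rho$ has norm at most $B^{C_1}$.

Apply Lemma 7 with the bound $B^{C_1}$ and with $\varepsilon=B^{-K}$, where $K$ is a large constant chosen below. We obtain $\tilde L=U/Q$ of degree at most $D\le CP(K\log B)^C$. The error in its gradient and Hessian is at most $B^{C_2-K}$, with $C_2$ independent of $K$.

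Write $\nabla\tilde L=V/W$, where $V=Q\nabla U-U\nabla Q$ and $W=Q^2$. Both have degree at most $2D$, and
$$\mathbf H\tilde L=\frac{\nabla V}{W}-\frac{V\otimes\nabla W}{W^2}.$$
Apply Lemma 5 to $V$ and to $W$, each with failure probability $\eta/3$. For some
$$1/r\le\Lambda\le\frac{CP(K\log B)^C}{r\eta},$$
we get $\|\mathbf H\tilde L\|\le2\Lambda\|\nabla\tilde L\|$ throughout the ball of radius $1/\Lambda$ about $\rho$. When all three events occur, on this ball
$$\|\mathbf HL\|\le2\Lambda\|\nabla L\|+(1+2\Lambda)B^{C_2-K}.$$
The last term is at most $K^{C_3}B^{C_3-K}$, with $C_3$ independent of $K$. Choose $K$ so that this is at most $1/B$ for every $B\ge3$. Since $1/B\le L_0$, it remains only to take the constant in the theorem large enough that $L_1\ge2\Lambda$. ■

Because it controls a whole ball, the theorem gives the two-point form of the condition used in descent lemmas.

**Corollary 9** *In the setting of Theorem 8, suppose an algorithm produces iterates $\rho_t=\mu_t+r\xi_t$ for $t\ge1$. Here $\mu_t$ depends arbitrarily on the past, $\|\mu_t\|\le B$, and $\xi_t$ is a fresh standard Gaussian. Then each iterate satisfies, with probability at least $1-\eta$,*
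$$\|\nabla L(\rho_t+v)-\nabla L(\rho_t)\|\le2\big(L_0+L_1\|\nabla L(\rho_t)\|\big)\|v\|\quad\text{for all }\|v\|\le1/L_1.$$

**Proof** Condition on $\mu_t$ and apply Theorem 8. Grönwall's inequality along the segment bounds the left side by $(L_0+L_1\|\nabla L(\rho_t)\|)(e^{L_1\|v\|}-1)/L_1$. ■

We now show that every factor of $P/r$ is needed, even for constant $\eta$ and even at the center of the ball.

**Theorem 10** *Let $\sigma(z)=e^{-z^2}$, $d_{\rm in}=2$ and $d_{\rm out}=1$, and use $L2$ loss. For each $\ell\ge1$ there are $c,C>0$ with the following property. For all $n,w_1,\dots,w_\ell$ there are a data set, a point $\rho_0$ and $r\in(0,1)$ such that*
$$\Pr\big(\rho_0+r\xi\in\mathcal F(1,\,cP/r)\big)\ge c.$$
*Moreover, $\|\rho_0\|$, $1/r$ and the data entries are at most $(2P)^C$.*

**Proof** All constants depend only on $\ell$. Put
$$S_m(v)=\sum_{k=1}^m\sigma(v-10k),\qquad I_k=[10k-2,\,10k-1],\qquad J=[0.2,\,0.3].$$
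The formulas $\sigma'=-2z\sigma$ and $\sigma''=(4z^2-2)\sigma$ give the following facts, uniformly in $m$.

- We have $|S_m'|\le C$ everywhere.
- On $I_k$, for $1\le k\le m$, we have $S_m'\ge0.07$ and $S_m''\ge0$. Also $S_m(I_k)\supset J$.
- On $(-\infty,0]$ we have $0\le S_m\le0.2$ and $S_m',S_m''\ge0$.

**The later layers.** For $2\le i\le\ell$ let $A_i(u)=100w_i(u-0.2)$, which maps $J$ onto $[0,10w_i]$. Put $T_i=S_{w_i}\circ A_i$ and $G=T_\ell\circ\dots\circ T_2$, with $G$ the identity if $\ell=1$. Define $K_{\ell+1}=J$ and
$$K_i=\{u\in J:\ A_i(u)\in I_1\cup\dots\cup I_{w_i},\ T_i(u)\in K_{i+1}\}.$$
The map $T_i$ has $w_i$ such branches, each covering $J$ with slope at most $Cw_i$. So the Lebesgue measures satisfy $|K_i|\ge c|K_{i+1}|$, and $K=K_2$ has measure at least $c$. By the chain rule,
$$|G'|\le Cw_2\cdots w_\ell\ \text{ on }\mathbb R,\qquad G'\ge cw_2\cdots w_\ell\ \text{ on }K, \tag{4}$$
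$$0\le G\le0.3\ \text{ and }\ G',G''\ge0\quad\text{on }K\cup[0,0.2]. \tag{5}$$

**The first layer.** Let $N=400nw_1$, and consider the auxiliary inputs $(N,s)$ with labels $0$, for $1\le s\le n$. Give neuron $j$ of the first layer the weights $(a_j,-10)$ and bias $0$. For $i\ge2$, give neuron $k$ of layer $i$ the preactivation $A_i(u)-10k$, where $u$ is the sum of the outputs of layer $i-1$. Let the network output be the sum of the outputs of layer $\ell$. The loss is then
$$\phi(a)=\sum_sG(u_s)^2,\qquad u_s=\sum_j\sigma(Na_j-10s).$$

**Claim 2** *For standard Gaussian $a$, with probability at least $c$, we have $\|\nabla\phi(a)\|\le CP$ and $\partial_j^2\phi(a)\ge cP^2$ for some $j$.*

**Proof of Claim 2** Let $h(v)=\sum_{s=1}^n(\sigma+|\sigma'|)(v-10s)$. Then $h\le C$ and $\int h\le4n$, so $\mathbb E\,h(Na_j)\le2n/N$. Let $E_{j,s}$ be the event that
$$\sum_{j'\ne j}h(Na_{j'})\le0.01,\qquad Na_j\in I_s,\qquad u_s\in K.$$
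The first condition has probability at least $1/2$, by Markov's inequality.

Fix the coordinates other than $a_j$ so that it holds. Then $u_s=\sigma(Na_j-10s)+\tau$ for some $\tau\in[0,0.01]$. Since $\sigma([-2,-1])\supset K-\tau$ and $|\sigma'|\le1$, the admissible values of $Na_j$ have measure at least $|K|$. They lie in $[0,N]$, where $Na_j$ has density at least $c/N$. Hence $\Pr(E_{j,s})\ge c/N$.

The $nw_1$ events are disjoint, because the $I_s$ are disjoint and $h\ge e^{-4}>0.01$ on each of them. Their union thus has probability at least $c$.

On $E_{j,s}$ we have $u_{s'}\le0.2$ for $s'\neq s$, and $\partial_j^2u_{s'}\ge0$ for all $s'$. By (5), every term is nonnegative in
$$\partial_j^2\phi=2\sum_{s'}\Big[(G'^2+GG'')(u_{s'})\,(\partial_ju_{s'})^2+(GG')(u_{s'})\,\partial_j^2u_{s'}\Big].$$
Keeping one term and using (4) gives $\partial_j^2\phi\ge2G'(u_s)^2(0.07N)^2\ge cP^2$. Finally, (4) and (5) give $\|\nabla\phi\|\le CP\sum_{j'}h(Na_{j'})\le CP$. △

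**Perturbing all the parameters.** Let $\omega$ list the parameters other than $a$, and let $\omega_0$ be their values above. Write $\Phi(a,\omega)$ for the loss on the auxiliary data. The function $\sigma$ and its derivatives are bounded. So for $\|\omega-\omega_0\|\le1$, the derivatives of $\Phi$ up to order three have norm at most $(2P)^C$, uniformly in $a$.

Take the actual data to be $x_s=(N/r,s)$ and $y_s=0$. Writing $\alpha$ for the first column of $M^1$, we have $L(\alpha,\omega)=\Phi(\alpha/r,\omega)$. Let $\rho_0=(0,\omega_0)$.

At $\rho_0+r\xi$, the vector $\alpha/r$ is standard Gaussian. Independently, $\|\omega-\omega_0\|\le r\sqrt{2d}$ with probability at least $1/2$, and $d\le CP^2$. Take $r=(2P)^{-C'}$ with $C'$ large. Claim 2 and the derivative bounds then give, with probability at least $c$,
$$\|\mathbf HL\|\ge cP^2/r^2,\qquad\|\nabla L\|\le CP/r.$$
Decreasing $c$ gives the theorem. ■

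## Appendix D. The density of the failure set

**Theorem 11** *Under Assumption 2 there is $C$, depending only on $L$, such that for all $\rho_0$ and all $r,L_0,L_1>0$,*
$$\Pr\big(\rho_0+r\xi\in\mathcal F(L_0,L_1)\big)\le\frac{C\log(2+\|\rho_0\|+r+L_1/L_0)}{rL_1}.$$

**Proof** Let $g(t)=\langle Z,\nabla L(\rho(t))\rangle$, with $\rho(t)$ as in (2) and $Z$ an independent standard Gaussian. View the level sets $\{g=y\}$ as subsets of the unit circle. They form a definable family with parameters $(\rho_0,r,X,Y,Z,y)$, so the finite ones have at most $N$ points, where $N$ depends only on $L$. By Sard's theorem, almost every level set of $g$ is finite.

For $\delta>0$, the area formula therefore gives
$$\int_0^{2\pi}\frac{|g'(t)|}{\delta+|g(t)|}\,dt\le2N\log\Big(1+\frac{\max|g|}{\delta}\Big).$$
Polynomial growth of $\nabla L$ gives $\mathbb E\max|g|\le C(1+\|\rho_0\|+r)^C$, and we apply Jensen's inequality to the right side. The left side has expectation
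$$2\pi r\,\mathbb E\frac{|Z^T\mathbf HL(\rho)Y|}{\delta+|\langle Z,\nabla L(\rho)\rangle|},$$
where $\rho=\rho_0+r\xi$ is independent of $Y,Z$. Applying Lemma 4 conditionally on $\rho$ yields
$$\mathbb E\frac{\|\mathbf HL(\rho)\|}{\delta+\|\nabla L(\rho)\|}\le\frac Cr\log\big(2+\|\rho_0\|+r+1/\delta\big). \tag{6}$$
Take $\delta=L_0/L_1$ and use Markov's inequality. ■

The average bound (6) has a deterministic consequence.

**Theorem 12** *Under Assumption 2 there is a closed definable set $\Sigma\subset S^{d-1}$ of dimension at most $d-2$ with the following property. For each compact $K\subset S^{d-1}\setminus\Sigma$ there is $C_K$ such that, on the cone $\{tu:t\ge0,\ u\in K\}$,*
$$\|\mathbf HL(\rho)\|\le C_K\frac{\log(2+\|\rho\|)}{1+\|\rho\|}\big(1+\|\nabla L(\rho)\|\big). \tag{7}$$
*In particular, for every $L_1>0$ there is $L_0$ such that (1) holds on this cone. The set $K$ may contain any fraction less than one of the sphere.*

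**Proof** The function
$$\psi(\rho)=\frac{(1+\|\rho\|)\,\|\mathbf HL(\rho)\|}{\log(2+\|\rho\|)\,(1+\|\nabla L(\rho)\|)}$$
is continuous and definable. By monotonicity, $\psi_\infty(u)=\lim_{t\to\infty}\psi(tu)$ exists in $[0,\infty]$ for each $u\in S^{d-1}$. Hence, for $\xi\ne0$,
$$\frac R{\log R}\cdot\frac{\|\mathbf HL(R\xi)\|}{1+\|\nabla L(R\xi)\|}\longrightarrow\frac{\psi_\infty(\xi/\|\xi\|)}{\|\xi\|}.$$
The left side has bounded expectation by (6). By Fatou's lemma, $\psi_\infty$ is finite almost everywhere.

It follows that the definable function $S(u)=\sup_{t\ge0}\psi(tu)$ is finite almost everywhere. By cell decomposition, $S$ is finite and continuous outside a closed definable set $\Sigma$ of dimension at most $d-2$. So $S$ is bounded on $K$, which is (7).

The coefficient in (7) is less than $L_1$ outside some ball, and the Hessian is bounded inside that ball. This gives (1). The last assertion holds because $\Sigma$ is closed and null. ■

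Next we show that the rate in Theorem 11 is attained.

**Theorem 13** *Let $\sigma=\tanh$ and $\ell\ge2$, with any widths and data. Put $\kappa=\sqrt{w_{\ell-1}+1}$.*

1. *For cross-entropy loss with $d_{\rm out}\ge2$, any $L_0>0$ and any $0<L_1<2\kappa$,*
$$\Pr(R\xi\in\mathcal F(L_0,L_1))=\Theta\big((\log R)/R\big).$$
2. *For $L2$ loss with $d_{\rm out}=1$, there is $c>0$ such that for all $L_0>0$ and $L_1\ge1$,*
$$\liminf_{R\to\infty}R\,\Pr(R\xi\in\mathcal F(L_0,L_1))\ge c/L_1.$$

**Proof** Restrict all hidden weights of $\rho=R\xi$ to $[-\tau R,\tau R]$, and all hidden biases except $b_1^\ell$ to $[R,2R]$. This event has positive probability independent of $R$. For small fixed $\tau$, every hidden preactivation is at least $R/2$, except possibly that of the first neuron of layer $\ell$.

Call a term *negligible* if it and its first two derivatives in $\rho$ are $O(e^{-cR})$. When the remaining parameters are $O(R)$, every sample satisfies
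$$f_s=a\tanh z+\beta+\text{negligible}.$$
Here $z=b_1^\ell+\sum_kM^\ell_{1k}$, the vector $a$ is the first column of $M^{\ell+1}$, and $\beta$ is the sum of the other columns and $b^{\ell+1}$. Note that $\|\nabla z\|=\kappa$. Given all parameters other than $b^\ell_1$, the variable $z$ has density at least $c/R$ on $[-R,R]$.

**Case 1: cross-entropy loss.** Choose a class $k$ such that $v=\sum_s(e_k-y_s)\ne0$, where $e_k$ is the standard basis vector. Restrict the last layer of $\xi$ to a bounded open set on which
$$\langle v,a\rangle\ge R,\qquad\beta_k-\beta_j\ge|a_k-a_j|+R\quad(j\ne k).$$
Then $L=\langle v,a\rangle\tanh z+\langle v,\beta\rangle+\text{negligible}$. Put $g=\kappa\langle v,a\rangle\operatorname{sech}^2z$. Differentiating twice in the direction $\nabla z$ gives, for $z>0$,
$$\|\mathbf HL\|\ge2\kappa g\tanh z-o(1),\qquad\text{while}\qquad\|\nabla L\|\le g+O(1).$$
Choose $z_0$ with $2\kappa\tanh z_0>L_1$. For $z_0\le z\le\frac14\log R$ we have $g\ge\sqrt R$, so (1) fails once $R$ is large. This event has probability at least $c(\log R)/R$. Theorem 11 gives the matching upper bound.

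**Case 2: $L2$ loss.** Let $\bar y$ be the mean label and put $e=a\tanh z+\beta-\bar y$. Then $L=ne^2+\text{constant}+\text{negligible}$. Restrict the other output weights to $[-R,R]$, and require
$$|z|\le1,\qquad R\le a\le2R,\qquad|e|\le\gamma R/L_1.$$
Integrating over the output bias and then over $b_1^\ell$ shows that, for large $R$, this event has probability at least $c\gamma/(RL_1)$. On it, for small $\gamma$,
$$\frac{\partial^2L}{(\partial b^\ell_1)^2}=2n\big(a^2\sigma'(z)^2+ea\sigma''(z)\big)+o(1)\ge cR^2,\qquad L_1\|\nabla L\|\le C\gamma R^2+o(1).$$
Choose $\gamma$ small, independently of $L_0$ and $L_1$. Then (1) fails for all large $R$. ■

## Appendix E. The sine activation

**Theorem 14** *Let $\sigma=\sin$ and $\ell\ge2$, and use $L2$ loss. For any widths, any data and any $L_0,L_1$,*
$$\lim_{R\to\infty}\Pr(R\xi\in\mathcal F(L_0,L_1))=1.$$

**Proof** Merge repeated inputs and average their labels, which changes $L$ by a constant. Now $s$ ranges over distinct inputs, with multiplicities $n_s\ge1$. Write $M^i=R\,\Xi^i$ and $b^{\ell+1}=R\beta$. Let $\Theta^i$ be the array of preactivations $z^i_{j,s}$ modulo $2\pi$, with one row for each neuron $j$.

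Let $\mathbb G$ be the closure of the image of the map $(w,b)\mapsto(\langle w,x_s\rangle+b)_s$ modulo $2\pi$. It is a torus. Let $U^1$ have independent rows, Haar distributed on $\mathbb G$. For $i\ge2$, let $U^i$ have independent uniform entries. Take $\xi,U^1,\dots,U^\ell$ independent.

The vectors $\pm(x_s,1)$ are all distinct, so the characters $e^{\pm iu_s}$ are distinct on $\mathbb G$. A nonzero trigonometric polynomial on a torus vanishes only on a null set. Hence, for each layer $i$ and each fixed nonzero real vector $(m_s)$, almost surely
$$\sum_sm_s\sin U^i_{1,s}\ne0\qquad\text{and}\qquad\cos U^i_{1,s}\ne0\ \text{ for all }s. \tag{8}$$

**Claim 3** *For $1\le k\le\ell$, the tuple $(\xi,\Theta^1,\dots,\Theta^k)$ converges in law to $(\xi,U^1,\dots,U^k)$ as $R\to\infty$.*

**Proof of Claim 3** We compare characteristic functions, with a real frequency $t$ for $\xi$ and integer frequencies for the angles.

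**Base case.** For frequencies $m_{j,s}$ on $\Theta^1$, the characteristic function is $\exp(-\|t+R\mu\|^2/2)$. Here $\mu$ has first-layer blocks $\sum_sm_{j,s}(x_s,1)$ and is zero elsewhere. The limit is $e^{-\|t\|^2/2}$ if $\mu=0$, and zero otherwise. This is the characteristic function of $(\xi,U^1)$.

**Inductive step.** If all frequencies on $\Theta^k$ vanish, use the inductive hypothesis. Otherwise some row $j$ has a nonzero frequency vector $(m_s)$. Integrating first over $\Xi^k_{j1}$ bounds the modulus of the characteristic function by
$$\mathbb E\exp\Big(-\tfrac12\Big(t'+R\sum_sm_s\sin z^{k-1}_{1,s}\Big)^2\Big),$$
where $t'$ is the corresponding entry of $t$. By the inductive hypothesis and (8), the sum converges in law to a variable with no atom at zero. The expectation therefore tends to zero, as required. △

Let $\partial$ denote differentiation in $b_1^1$, and let $\odot$ denote the entrywise product. Then $\partial z_s^i=R^{i-1}v_s^i$, where
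$$v_s^1=e_1,\qquad v_s^{i+1}=\Xi^{i+1}(\cos z^i_s\odot v_s^i).$$
Since $\partial^2z^1_s=0$, induction gives
$$\partial^2z_s^{i+1}=-R^{2i-1}\,\Xi^{i+1}(\sin z_s^i\odot v_s^i\odot v_s^i)+O(R^{2i-2}).$$
Here and below, the implied constants are polynomial in $\|\xi\|$. Consequently $R^{-2\ell}\partial^2L=\Psi+O(1/R)$, where
$$\Psi=2\sum_sn_s\Big(\|v_s^{\ell+1}\|^2-\big\langle\Xi^{\ell+1}\sin z_s^\ell+\beta,\ \Xi^{\ell+1}(\sin z_s^\ell\odot v_s^\ell\odot v_s^\ell)\big\rangle\Big).$$
This is a fixed continuous function of $\xi$ and the angles. By Claim 3, $R^{-2\ell}\partial^2L$ converges in law to the variable $\Psi_\infty$ obtained by substituting $U^i$ for $z^i$.

We check that $\Psi_\infty\ne0$ almost surely. After the substitution, the first entry of every $v_s^i$ is almost surely nonzero, by (8) and induction on $i$. The vectors $v_s^\ell$ are independent of $U^\ell$, so (8) shows that
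$$q=\sum_sn_s\sin U_s^\ell\odot v_s^\ell\odot v_s^\ell\ne0$$
almost surely. Then $\Xi^{\ell+1}q\ne0$ almost surely as well. Finally, $\Psi_\infty$ is an affine function of the independent Gaussian vector $\beta$, with linear part $-2\langle\beta,\Xi^{\ell+1}q\rangle$. So it has no atom at zero.

On the other hand, $f_s=O(R)$ and $\nabla f_s=O(R^\ell)$, so $\|\nabla L\|=O(R^{\ell+1})$. Since $\ell\ge2$, the quantity $R^{-2\ell}(L_0+L_1\|\nabla L\|)$ tends to zero in probability. Thus
$$\|\mathbf HL\|\ge|\partial^2L|>L_0+L_1\|\nabla L\|$$
with probability tending to one. ■
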